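\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\N}{\mathbb{N}}
\newcommand{\la}{\leftarrow}
\newcommand{\p}[1]{\mathit{#1}}

\title{Two Consistency Dichotomies for ASP with Functions:\\
Tight Guarded Encodings and Rule Shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consistency of answer set programs with function symbols is
$\Sigma^1_1$-complete, but the known reductions do not say which encodings are
responsible. We fix the encoding, let a negation-free program with function
symbols generate the instance, and prove two classification theorems.
The first covers all tight guarded encodings with unary derived predicates,
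provided that instances may require two elements to satisfy the same predicates.
Consistency is then either arithmetical or $\Sigma^1_1$-complete. It is
arithmetical exactly if a fixed number of rounds of discarding unsupported
candidates detects every inconsistency. If instances may also fix atoms, the same
criterion classifies forbidden atoms and the existence of finite valid
groundings, where generated input facts are not counted.
The second theorem allows arbitrary recursion, negation, and tests on
finite-domain unknowns, provided that rules are instantiated independently and
unknowns can be fixed. Here consistency is trivial, $\Pi^0_n$-complete for some
$n$, or $\Sigma^1_1$-complete, and both the case and $n$ are computable.
\end{abstract}

\section{Introduction}

In answer set programming (ASP), one writes an encoding once and applies it to
many instances. With function symbols, a few rules can describe an infinite
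instance. Grounding then fails to terminate, and consistency becomes
$\Sigma^1_1$-complete~\cite{MNR}.
Gerlach, Carral, and Hecher~\cite{GCH} explain this high degree through recurring
tilings, in which infinitely many requirements must each be met eventually. They
also propose to discard \emph{forbidden} atoms, which they detect by tracing
missing support. Their work raises two questions. Which encodings are highly
undecidable? And when does reasoning about missing support find every
inconsistency? The presence of eventual requirements does not answer the first
question.

\begin{example}\label{ex:intro}
The following encoding selects items so as to hit every given set.
\begin{align*}
&\p{in}(Y)\la \p{item}(Y),\neg\p{out}(Y). \qquad
 \p{out}(Y)\la \p{item}(Y),\neg\p{in}(Y). \qquad
 \la \p{banned}(Y),\p{in}(Y).\\
&\p{hit}(X)\la \p{member}(X,Y),\p{in}(Y). \qquad
 \la \p{set}(X),\neg\p{hit}(X).
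\end{align*}
An enumerable instance is consistent iff every set contains an item that is not
banned. This is a $\Pi^0_3$ condition. Adding either one of the constraints
\[
\la \p{clash}(Y,Z),\p{in}(Y),\p{in}(Z). \qquad\qquad
\la \p{item}(X),\p{in}(X),\neg\p{hit}(X).
\]
lets us ask for an infinite branch of a tree, which is $\Sigma^1_1$-complete.
With the first, the sets are the levels and incomparable nodes clash. With the
second, the root is the only set and the members of a node are its children.
\end{example}

The last variant is solvable in polynomial time on finite instances, whereas
3-colourability of enumerable graphs is in $\Pi^0_1$. So the boundary that we
seek differs from the one between P and NP. Nor is it automatic that there are
only two kinds of behaviour: Example~\ref{ex:truth} gives an encoding that is
neither arithmetical nor $\Sigma^1_1$-complete.

\paragraph{Related Work.}
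Degrees of unsolvability are known for stratified programs~\cite{AB}, for normal
programs~\cite{MNR}, and for many semantic properties of
programs~\cite{CMR,GCH}. These results treat one class at a time. Harel~\cite{Harel}
introduced recurring tilings as a source of $\Sigma^1_1$-hardness, and Hirst and
Harel~\cite{HH} studied which NP problems become highly undecidable on computable
structures.
Complete classifications exist for finite constraint
satisfaction~\cite{Schaefer,Bulatov,Zhuk} and for finite ground programs with
prescribed rule arities~\cite{Trus}. Morvan~\cite{Morvan} separates decidable from
undecidable homomorphism problems on automatic structures.
The closest gap theorem that we know is due to Skrzypczak and
Walukiewicz~\cite{SW}: a B\"uchi tree language is either weakly definable or
$\Sigma^1_1$-complete. Their inputs are trees, whereas ours are arbitrary
enumerable structures. We are not aware of an earlier dichotomy of this kind for
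ASP.
Our proofs borrow polymorphisms and indicator instances from constraint
satisfaction~\cite{JCG}, derivatives of closed sets from descriptive set
theory~\cite{Kechris}, and a pumping idea in the spirit of Rabin~\cite{Rabin}.

\paragraph{Contributions.}
\begin{itemize}
\item In Section~\ref{sec:guarded}, we show that consistency is arithmetical or
$\Sigma^1_1$-complete for every tight guarded encoding with unary derived
predicates and equations. The arithmetical encodings are exactly those for which
boundedly many rounds of reasoning about support are complete. For this class,
the two questions above therefore have the same answer.
\item In Section~\ref{sec:groundings}, we also let instances fix atoms, and we
transfer the dichotomy to forbidden atoms and finite valid groundings.
\item In Section~\ref{sec:shapes}, we treat arbitrary recursion for rules that
are instantiated independently, over unknowns that instances can fix. We show
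that $\Sigma^1_1$-hardness has three decidable causes. If none is present, we
compute the exact arithmetical level.
\end{itemize}
Neither class contains the other. Routine proofs are in the appendix.

\section{Preliminaries}

\paragraph{Ground Programs.}
A \emph{ground program} is a countable set of rules
$\alpha\la\beta_1,\dots,\beta_m,\neg\beta_{m+1},\dots,\neg\beta_n$ over atoms. In
a \emph{constraint}, the head is $\bot$ and may be omitted. A model is
\emph{supported} if each of its atoms is the head of a rule whose body is true in
it. It is an \emph{answer set} if each of its atoms has a finite derivation by
such rules. A program is \emph{consistent} if it has an answer set. We evaluate
layered programs bottom-up by the splitting theorem~\cite{LT}, and we use the
following fact.

\begin{proposition}[\cite{Fages}]\label{prop:fages}
Suppose that the graph with edges from head atoms to positive body atoms has no
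cycle and no infinite path. Then the answer sets are the supported models.
\end{proposition}

We take four notions from~\cite{GCH}. An atom is \emph{forbidden} if no answer set
contains it. A program is \emph{frugal} if all of its answer sets are finite, and
\emph{non-proliferous} if it has finitely many finite answer sets. A \emph{valid
grounding} is a ground program with the same answer sets.

\paragraph{Generated Instances.}
A \emph{generator} is a finite program with function symbols but without negation
or constraints. Its least model is computably enumerable. Conversely, a procedure
that enumerates facts over $\N$ can be turned effectively into a generator for
them~\cite{Tarnlund}. We therefore identify ground terms with numbers and describe
generators by enumeration procedures. The input of each decision problem below is
a generator. We evaluate the generated facts and remove them from the rules, as
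grounders do with domain predicates. The four notions above thus refer to the
remaining atoms only.

\paragraph{Recap: Hierarchies and Trees.}
A problem is \emph{arithmetical} if it lies in $\Sigma^0_n$ for some $n$.
Completeness refers to many-one reductions. A \emph{tree} is a non-empty
prefix-closed subset of $\N^*$, with root $\varepsilon$. It is
\emph{well-founded} if it has no infinite branch. Existence of an infinite branch
in a computable tree is $\Sigma^1_1$-complete, and no $\Sigma^1_1$-hard problem
is arithmetical~\cite{Rogers}. Being an answer set of an enumerable ground program
is an arithmetical property. Hence all our consistency problems are in
$\Sigma^1_1$.

\section{Consistency of Tight Guarded Encodings}\label{sec:guarded}

This section classifies the following encodings.

\begin{definition}\label{def:encoding}
A \emph{guarded encoding} $E$ is a finite set of rules over \emph{input
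predicates} and a non-empty finite set of unary \emph{state predicates}. Each rule
has exactly one input atom, its \emph{guard} $g(X_1,\dots,X_k)$, which occurs
positively in the body and has distinct variables. All other atoms of the rule
have the form $p(X_l)$ for a state predicate $p$ and $1\le l\le k$.

The encoding is \emph{tight} if no cycle of state predicates leads from heads to
positive body atoms. It \emph{has equations} if there is a binary input predicate
$\approx$ whose rules are exactly
\[
\la X\approx Y,\ p(X),\ \neg p(Y). \qquad \la X\approx Y,\ \neg p(X),\ p(Y).
\qquad\text{for all state predicates } p.
\]
An \emph{instance} $D$ is any set of input facts over $\N$. The ground program
$E[D]$ is obtained by instantiating each rule with each fact that matches its
guard and then deleting the guard.
\end{definition}

Negation is unrestricted, and many rules may share one guard. The encodings of
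Example~\ref{ex:intro} are tight and guarded. The tiling program of~\cite{GCH} can
also be written in this form: the elements are the cells, and the generator
supplies adjacency and the order on the first column. In general, predicates of
higher arity become unary when their arguments are packed into one term.

\begin{theorem}\label{thm:main}
Let $E$ be a tight guarded encoding with equations. Consistency of $E[D]$ for
generated instances $D$ is arithmetical if $E$ is bounded in the sense of
Definition~\ref{def:bounded}. Otherwise, it is $\Sigma^1_1$-complete.
\end{theorem}

The first claim follows from Lemma~\ref{lem:upper}, and the second from
Lemmas~\ref{lem:branch} and~\ref{lem:bounded}. For arbitrary tight function-free
encodings, there is no such gap.

\begin{example}\label{ex:truth}
An existential second-order sentence yields a tight, in general unguarded,
encoding that guesses the relations and evaluates the first-order part by
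non-recursive rules. Consider this sentence: the input is a model of Robinson
arithmetic with one marked element, and either some proper subset contains $0$
and is closed under successor, or some set satisfies Tarski's truth conditions and
contains the marked element. Being a non-standard model is an arithmetical
property of a generated structure. In the standard model, Tarski's conditions
determine the true sentences. So consistency is Turing equivalent to true
arithmetic, which is neither arithmetical nor $\Sigma^1_1$-hard.
\end{example}

For the rest of the section, fix $E$ as in the theorem. A \emph{type} is a set of
state predicates, and $A$ is the set of all types. A \emph{pattern} is an
expression $g(a_1,\dots,a_k)$ with $a_l\in A$. It interprets the rules with guard
$g(X_1,\dots,X_k)$ by making $p(X_l)$ true iff $p\in a_l$. The pattern is
\emph{legal} if it satisfies all of these rules. It \emph{supports $p$ at
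position $l$} if one of them has head $p(X_l)$ and a true body.

We view interpretations as \emph{valuations} $s\colon\N\to A$. They form the
compact product space $A^\N$. A valuation maps each fact $e$ to a pattern $s(e)$,
and it is a model of $E[D]$ iff $s(e)$ is legal for all $e\in D$. We say that $s$
\emph{settles} $(x,p)$ if $p\notin s(x)$, or if some $e\in D$ has $x$ at a
position at which $s(e)$ supports $p$. This is an open condition on $s$. By
Proposition~\ref{prop:fages}, the answer sets are the models that settle all
pairs.

\subsection{An Upper Bound for Bounded Encodings}

We first restrict each element to a set of types that a finite gadget can
produce. A set $S\subseteq A$ is a \emph{sort} if there are a finite instance
$G_S$ and an element $r_S$ with
\[
S=\{s(r_S)\mid s\text{ is an answer set of }E[G_S]\}.
\]
We fix such a pair for each of the finitely many sorts.

\begin{lemma}\label{lem:sorts}
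One can assign a sort $S_x$ to every instance $D$ and element $x$ such that
$s(x)\in S_x$ for all answer sets $s$ of $E[D]$. For generated instances,
$a\in S_x$ is an arithmetical relation of the generator, $x$, and $a$.
\end{lemma}

We fix this assignment. Next, we repeatedly discard a valuation if some finite
part of it leaves no way to settle some pair.

\begin{definition}\label{def:bounded}
For an instance $D$, let $K_0$ be the set of models $s$ of $E[D]$ with
$s(x)\in S_x$ for all $x$. Let $K_{n+1}$ consist of all $s\in K_n$ with the
following property: for every finite $F\subseteq\N$ and every pair $(x,p)$, some
$s'\in K_n$ agrees with $s$ on $F$ and settles $(x,p)$.

The encoding $E$ is \emph{bounded} if there is an $n$ such that $E[D]$ is
consistent for every instance $D$ with $K_n\neq\emptyset$.
\end{definition}

This is an idealised version of the search for missing support in~\cite{GCH}. It
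forbids finite combinations of literals in addition to single atoms.

\begin{lemma}\label{lem:upper}
Each $K_n$ is closed and contains all answer sets. For fixed $n$, the problem
whether $K_n\neq\emptyset$ for a generated instance is arithmetical. Hence
consistency is arithmetical if $E$ is bounded.
\end{lemma}

\subsection{A Lower Bound for Unbounded Encodings}

For a tree $T$, we build an instance $U(T)$ in which every infinite branch gives
an answer set. We then show that an answer set of $E[U(T)]$ describes operations
on the valuations of \emph{all} instances. If $T$ is well-founded, these
operations prove that $E$ is bounded.

A \emph{column of depth $i$} is a tuple $\bar a=(a_0,\dots,a_i)$ of types that
lie in a common sort. We write $\bar a^+=(a_0,\dots,a_i,a_i)$. A \emph{table of
depth $i$} is an expression $g(\bar a^1,\dots,\bar a^k)$ with columns of depth $i$
such that, for each $0\le j\le i$, its \emph{row} $g(a^1_j,\dots,a^k_j)$ is legal.
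Applying $i+1$ valuations from $K_0$ to a fact of $D$ gives such a table.

\begin{definition}
A \emph{gate of depth $i$} is a triple $(\bar a,\Phi,\Psi)$ such that:
\begin{enumerate}
\item $\bar a$ is a column of depth $i$.
\item $\Phi$ is a set of pairs $(\tau,l)$, where $\tau$ is a table of depth $i$
with $\bar a$ at position $l$.
\item $\Psi$ is a set of pairs $(\tau,l)$, where $\tau$ is a table of depth $i+1$
with $\bar a^+$ at position $l$.
\item For all $j\le i$ and $p\in a_j$, row $j$ of some $(\tau,l)\in\Phi$ supports
$p$ at $l$, or $j=i$ and row $i+1$ of some $(\tau,l)\in\Psi$ supports $p$ at $l$.
\end{enumerate}
\end{definition}

\begin{definition}
The instance $U(T)$ has an element $[\nu,\bar a]$ for each node $\nu\in T$ and
each column $\bar a$ of depth $|\nu|$. For a table $\tau$ of depth $|\nu|$, let
$\tau[\nu]$ be the fact obtained by replacing each column $\bar a$ with
$[\nu,\bar a]$. For every $\nu\in T$, and with columns, tables, and gates ranging
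over those of depth $|\nu|$, the instance contains:
\begin{description}
\item[(U1)] for each column $\bar a$ and each sort $S$ that contains its entries,
two fresh copies of $G_S$. In the first, $r_S$ is replaced by $[\nu,\bar a]$. The
second is attached only by the fact $r_S\approx[\nu,\bar a]$;
\item[(U2)] the fact $\tau[\nu]$ for each table $\tau$;
\item[(U3)] the fact $[\mu,\bar a^+]\approx[\nu,\bar a]$ for each child $\mu$ of
$\nu$ and each column $\bar a$;
\item[(U4)] for each gate $(\bar a,\Phi,\Psi)$, a fresh element $z$ with
$z\approx[\nu,\bar a]$, and the following facts with their $l$-th argument
replaced by $z$: the fact $\tau[\nu]$ for each $(\tau,l)\in\Phi$, and the fact
$\tau[\mu]$ for each $(\tau,l)\in\Psi$ and each child $\mu$ of $\nu$.
\end{description}
\end{definition}

There are finitely many columns, tables, and gates of each depth. They can be
listed from the fixed finite family of sorts. So a generator for $U(T)$ is
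computable from a description of a computable tree $T$.

\begin{lemma}\label{lem:branch}
If $T$ has an infinite branch, then $E[U(T)]$ is consistent.
\end{lemma}
\begin{proof}
Let $j(\nu)$ be the length of the longest common prefix of $\nu$ and the branch.
Assign the type $a_{j(\nu)}$ to $[\nu,\bar a]$ and to the elements $z$ that (U4)
equates with it. Extend this to each copy of $G_S$ by an answer set with this
type at $r_S$, which exists since $a_{j(\nu)}\in S$.

Let $\mu$ be a child of a node $\nu$ of length $i$. Either $j(\mu)=j(\nu)$, or
$j(\nu)=i$ and $j(\mu)=i+1$. In both cases, $[\mu,\bar a^+]$ and $[\nu,\bar a]$
have the same type, so (U3) holds. Each fact made from a table is mapped to a row
of that table. Hence the valuation is a model.

All atoms on elements other than the elements $z$ are supported within copies of
the $G_S$. Consider an atom $p(z)$ for a gate at $\nu$. By the last condition on
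gates, either a fact from $\Phi$ supports it, or $j(\nu)=i$ and row $i+1$ of some
$(\tau,l)\in\Psi$ supports $p$. In the second case, $\nu$ has a child $\mu$ on the
branch. The fact made from $\tau[\mu]$ is mapped to row $i+1$ and supports $p(z)$.
\end{proof}

Now let $t$ be any answer set of $E[U(T)]$, and put
$c_\nu(\bar a)=t([\nu,\bar a])$. Let $D$ be an arbitrary instance, $i=|\nu|$, and
$s_0,\dots,s_i\in K_0$. The tuple $(s_0(x),\dots,s_i(x))$ lies in $S_x$ and is
therefore a column. So we can define the valuation $c_\nu(s_0,\dots,s_i)$
pointwise.

This valuation is again in $K_0$. It is a model by (U2). It respects the sorts
because equations support nothing, so that $t$ restricts to an answer set on each
second copy in (U1). Moreover, (U3) gives $c_\mu(\bar a^+)=c_\nu(\bar a)$ for each
child $\mu$ of $\nu$. The gates make these operations transport support.

\begin{lemma}\label{lem:gate}
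Let $|\nu|=i$ and $x\in F\subseteq\N$. For each $j\le i$ and each state predicate
$q$, let $s_j,s_j^q\in K_0$ be such that $s_j^q$ agrees with $s_j$ on $F$ and
settles $(x,q)$. With $\mu$ ranging over the children of $\nu$, put
\begin{align*}
u^q&=c_\nu(s_0^q,\dots,s_{i-1}^q,s_i^q),\\
v^q&=c_\nu(s_0^q,\dots,s_{i-1}^q,s_i),\\
w^q_\mu&=c_\mu(s_0^q,\dots,s_{i-1}^q,s_i,s_i^q).
\end{align*}
All of these agree with $c_\nu(s_0,\dots,s_i)$ on $F$. For every state predicate
$p$, the pair $(x,p)$ is settled
(a) by some $u^q$, and
(b) by some $v^q$ or some $w^q_\mu$.
\end{lemma}
\begin{proof}
Agreement on $F$ follows from the agreement of the arguments and (U3). Let
$\bar a=(s_0(x),\dots,s_i(x))$. We may assume $p\in c_\nu(\bar a)$, since
otherwise all of the valuations settle $(x,p)$.

For (b), consider every $q$, every fact $e\in D$, and every position $l$ at which
$e$ has $x$. Applying the arguments of $v^q$ to $e$ gives a table $\tau$, and we
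put $(\tau,l)$ into $\Phi$. Applying $s_0^q,\dots,s_{i-1}^q,s_i,s_i^q$ to $e$
gives a table $\tau'$, and we put $(\tau',l)$ into $\Psi$.

If $q\in a_j$, then some $s_j^q(e)$ supports $q$ at such a position $l$, because
$s_j^q$ settles $(x,q)$. This pattern is row $j$ of a table in $\Phi$ if $j<i$,
and row $i+1$ of a table in $\Psi$ if $j=i$. So $(\bar a,\Phi,\Psi)$ is a gate.

Let $z$ be its element at $\nu$. Then $p\in t(z)=c_\nu(\bar a)$, so one of the
facts from (U4) supports $p(z)$ under $t$. This fact stems from some $q$, $e$, and
$l$, and possibly a child $\mu$. The element $z$ has the same type as the argument
that it replaces. Hence $t$ maps the fact to $v^q(e)$ or to $w^q_\mu(e)$, and that
valuation settles $(x,p)$.

For (a), build $\Phi$ from the arguments of the $u^q$, take $\Psi=\emptyset$, and
argue in the same way.
\end{proof}

\begin{lemma}\label{lem:lift}
Let $\nu\in T$ have length $i$.
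\begin{enumerate}
\item For all instances and all $n$, the operation $c_\nu$ maps $K_n^{\,i+1}$
into $K_n$.
\item If $T$ is well-founded, there is an $n_\nu$ such that, for all instances and
all $n\ge n_\nu$, the operation $c_\nu$ maps $K_{n+1}^{\,i}\times K_n$ into
$K_{n+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We show the first claim by induction on $n$, where $n=0$ was treated above. Let
$s_0,\dots,s_i\in K_{n+1}$. Given a finite $F$ and a pair $(x,p)$, we may assume
$x\in F$ and choose the $s_j^q$ of Lemma~\ref{lem:gate} in $K_n$. Then
$c_\nu(s_0,\dots,s_i)$ and all $u^q$ lie in $K_n$. Part (a) provides the witness
that is needed for membership in $K_{n+1}$.

For the second claim, we use induction on the well-founded tree. Take each $n_\mu$
to be least, so that it depends only on the function $c_\mu$. The node $\nu$ may
have infinitely many children, but there are only finitely many functions from
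columns of depth $i+1$ to $A$. So there is an $m\ge1$ with $m>n_\mu$ for all
children $\mu$ of $\nu$.

Let $n\ge m$, $s_0,\dots,s_{i-1}\in K_{n+1}$, and $s_i\in K_n$. By the first
claim, $c_\nu(s_0,\dots,s_i)\in K_n$. Given a finite $F$ and a pair $(x,p)$ with
$x\in F$, choose $s_j^q\in K_n$ for $j<i$ and $s_i^q\in K_{n-1}$ as in
Lemma~\ref{lem:gate}. All arguments of $v^q$ are in $K_n$, so $v^q\in K_n$. The
arguments of $w^q_\mu$ are in $K_n^{\,i+1}\times K_{n-1}$ and $n-1\ge n_\mu$, so
$w^q_\mu\in K_n$. Part (b) now shows that $c_\nu(s_0,\dots,s_i)\in K_{n+1}$.
\end{proof}

\begin{lemma}\label{lem:bounded}
If $E[U(T)]$ is consistent for some well-founded tree $T$, then $E$ is bounded.
\end{lemma}
\begin{proof}
Let $c=c_\varepsilon$ and $n=n_\varepsilon$. The unary operation $c$ maps the
union of the sorts into itself. This set is finite, so some power $f=c^m$ with
$m\ge1$ satisfies $f\circ f=f$.

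Consider any instance with $K_n\neq\emptyset$, and let
$M=\{s\in K_n\mid f(s)=s\}$. By Lemma~\ref{lem:lift}, $c(K_n)\subseteq K_{n+1}$.
Hence $M=f(K_n)$ is a non-empty closed subset of $K_{n+1}$.

Let $s\in M$, let $F$ be finite with $x\in F$, and let $Y$ consist of the members
of $K_n$ that agree with $s$ on $F$. Since $s\in K_{n+1}$, each pair $(x,p)$ is
settled by some member of $Y$. By Lemma~\ref{lem:gate}(a), this property passes
from $Y$ to $c(Y)$, and after $m$ steps to $f(Y)$. The members of $f(Y)$ lie in
$M$ and agree with $f(s)=s$ on $F$.

Thus, for each pair, the valuations in $M$ that settle it form a dense open subset
of $M$. By the Baire category theorem, some member of $M$ settles all pairs. It is
an answer set.
\end{proof}

If $E$ is not bounded, then $E[U(T)]$ is consistent iff $T$ has an infinite
branch. This completes the proof of Theorem~\ref{thm:main}.

\section{Forbidden Atoms and Finite Groundings}\label{sec:groundings}

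The grounding procedure of~\cite{GCH} needs to know which atoms are forbidden. To
classify this question, we let instances fix atoms. An encoding \emph{has
assumptions} if, for every state predicate $p$, it has input predicates
$\p{true}_p$ and $\p{false}_p$ whose only rules are
$\la\p{true}_p(X),\neg p(X)$ and $\la\p{false}_p(X),p(X)$.

\begin{theorem}\label{thm:groundings}
Let $E$ be a tight guarded encoding with equations and assumptions. For generated
instances $D$, consider the problems whether a given atom is forbidden in $E[D]$
and whether $E[D]$ has a finite valid grounding. If $E$ is bounded, both are
arithmetical. Otherwise, both are $\Pi^1_1$-complete, and so is frugality of
$E[D]$.
\end{theorem}
\begin{proof}
A ground program has a finite valid grounding iff all but finitely many atoms are
forbidden, that is, iff it is frugal and non-proliferous. Necessity is clear. For
sufficiency, delete the rules with a forbidden positive body atom, delete negative
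literals on forbidden atoms, and replace forbidden heads by $\bot$. This preserves
the answer sets and leaves finitely many distinct rules.

The atom $p(x)$ is forbidden iff $E[D\cup\{\p{true}_p(x)\}]$ is inconsistent. So
both problems are arithmetical if $E$ is bounded. In any case, they and frugality
are in $\Pi^1_1$, which is closed under number quantifiers.

Let $E$ be unbounded. Then some sort $S$ contains a non-empty type $a$, since
otherwise every member of $K_0$ would be an answer set. Fix $p\in a$, and let $G$
be $G_S$ together with $\p{true}_p(r_S)$. Add infinitely many disjoint copies of
$G$ to $U(T)$. If $T$ is well-founded, there is no answer set. So the program is
frugal, all atoms are forbidden, and a finite valid grounding exists. Otherwise,
some answer set contains all copies of $p(r_S)$. Then the program is not frugal,
the first of these atoms is not forbidden, and no finite valid grounding exists.
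\end{proof}

\section{Consistency for Fixed Rule Shapes}\label{sec:shapes}

We now allow positive recursion. In return, rules no longer share guards, and the
generator chooses all arguments of a rule independently.

\begin{definition}\label{def:shape}
A \emph{shape} consists of a finite non-empty set $V$ of \emph{values} and a
finite set of \emph{schemes} $H\la L_1,\dots,L_m$. Here $H$ is a predicate or
$\bot$, and each $L_i$ is a predicate, a negated predicate, or a relation on $V$.
We require the schemes $\bot\la V\setminus\{a\}$ for all $a\in V$.

A ground rule arises from a scheme by replacing each occurrence of a predicate $p$
with any atom $p(n)$, and each relation $R$ with any \emph{test}
$R(y_1,\dots,y_k)$ on \emph{unknowns}. An \emph{instance} is a generated set of
such rules. Its program also contains the rules
\[
\p{val}_a(y)\la\{\neg\p{val}_b(y)\mid b\neq a\}
\qquad\text{and}\qquad
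R(y_1,\dots,y_k)\la\p{val}_{a_1}(y_1),\dots,\p{val}_{a_k}(y_k)
\]
for all unknowns, all $a\in V$, and all $(a_1,\dots,a_k)\in R$.
\end{definition}

The required schemes let an instance \emph{pin} an unknown to a value. Without
predicates, shapes describe constraint satisfaction problems. With a single value,
they describe the normal programs that have prescribed rules once arguments and
generated facts are erased. So every normal program has a shape.

\begin{theorem}\label{thm:shapes}
For every shape, exactly one of the following holds: all instances are consistent;
consistency is $\Pi^0_n$-complete for some $n\ge1$; or consistency is
$\Sigma^1_1$-complete. The last case holds iff the shape has a critical cycle, a
conflict, or feedback, as defined below. The case and the number $n$ are
computable from the shape.
\end{theorem}

The theorem follows from Lemmas~\ref{lem:reduce} to~\ref{lem:effective}.

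\subsection{Three Causes of High Undecidability}

Inductively, a predicate is \emph{productive} if it heads a scheme whose relations
are non-empty and whose positive predicates are productive. To \emph{reduce} a
shape, delete the schemes that contain an empty relation or an unproductive
positive predicate. Then delete full relations and negated unproductive predicates
from the remaining bodies.

\begin{lemma}\label{lem:reduce}
Reduction preserves the consistency problem up to many-one equivalence. In a
reduced shape, every body literal has an instance that is made true by a finite
acyclic set of rules on fresh atoms and unknowns.
\end{lemma}

We may therefore assume that the shape is reduced, and we may \emph{drop} body
literals when we build instances. The \emph{dependency graph} has a positive or
negative edge from the head of each scheme to each predicate in its body. A
\emph{critical cycle} is a closed walk that has an odd number of negative edges,
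or that has a negative edge and is reachable from $\bot$.

If there is no critical cycle, we \emph{polarise} the shape. Each predicate gets a
\emph{top}, a \emph{wanted}, and an \emph{unwanted} copy, while $\bot$ counts as
top. Each scheme is repeated for each copy of its head. Positive body predicates
take the kind of the head. Negated ones are unwanted if the head is wanted, and
wanted otherwise. We keep only the part that is reachable from $\bot$.

\begin{lemma}\label{lem:critical}
If there is a critical cycle, consistency is $\Sigma^1_1$-hard. Otherwise, the
polarised shape is stratified and has a many-one equivalent consistency problem.
\end{lemma}

From now on, the shape is polarised. If $\bot$ heads no scheme, all instances are
consistent, so assume that it heads one. A \emph{choice} of values for the
unknowns determines all atoms. It is a \emph{solution} if $\bot$ is not derived.

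A \emph{goal} is a relation in a scheme with a wanted head, or the complement of a
relation in a scheme with an unwanted head. A \emph{ground goal} is a goal applied
to unknowns. We can evaluate the wanted and unwanted atoms from any set of ground
goals that we declare true. By induction on the strata, enlarging this set can only
make more wanted atoms true and more unwanted atoms false. We call this
\emph{monotonicity}.

Consider a finite derivation tree for $\bot$ that unfolds all top atoms. Its
remaining literals are tests and negated wanted atoms. Their complements form a
\emph{clause}. The complemented tests are its \emph{escapes}, and their disjunction
is its \emph{residue}. The clauses of an instance are enumerable, and a choice is a
solution iff it satisfies them all.

Conversely, an instance can impose any subclause of any clause of the shape, with
arbitrary arguments. For this, use fresh top atoms and drop the other literals. A
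\emph{condition} is such a subclause that consists of escapes only.

\begin{definition}
A \emph{conflict} consists of a finite set $\Gamma$ of conditions and ground goals
$\gamma_1,\dots,\gamma_m$, with $m\ge2$, such that $\Gamma$ is satisfiable
together with each $\gamma_i$ but not together with all of them.

An escape relation $C$ \emph{kills} a goal $G$ if, for some finite set $\Gamma$ of
conditions and some unknowns $\bar y,\bar z$, both $\Gamma\wedge C(\bar y)$ and
$\Gamma\wedge G(\bar z)$ are satisfiable but
$\Gamma\wedge C(\bar y)\wedge G(\bar z)$ is not.
\end{definition}

\begin{definition}
The \emph{influence graph} has the wanted predicates as \emph{disjunctive}
vertices. Its \emph{conjunctive} vertices are $\bot$, the unwanted predicates, and
the goals. There are edges
\begin{enumerate}
\item from $\bot$ to each predicate that occurs in a clause;
\item from each wanted or unwanted predicate to the predicates and goals of its
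schemes; and
\item from a goal $G$ to each predicate that shares a clause with an escape that
kills $G$.
\end{enumerate}
The shape has \emph{feedback} if some cycle contains vertices of both kinds.
Otherwise, the \emph{height} of a vertex is the largest number of \emph{blocks} on
a path from it, where a block is a maximal run of vertices of one kind.
\end{definition}

Every vertex is reachable from $\bot$. The two extra constraints in
Example~\ref{ex:intro} produce a conflict and feedback, respectively, if we treat
$\p{in}$ and $\p{out}$ as values.

\begin{lemma}\label{lem:conflict}
If there is a conflict, consistency is $\Sigma^1_1$-hard.
\end{lemma}
\begin{proof}
For any goal $G$ and any enumerable family of tuples $\bar z_i$, an instance can
impose $\bigvee_i G(\bar z_i)$. Indeed, take a path from $\bot$ to $G$ whose inner
vertices are predicates. Impose a fresh atom of the first predicate as a clause.
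Connect it to each $G(\bar z_i)$ by a separate chain of rules along the path, with
all other literals dropped.

Take a conflict whose set of goals is inclusion-minimal. For each node $\nu$ of a
given tree, impose a fresh copy of $\Gamma,\gamma_3,\dots,\gamma_m$. The
corresponding copies $\gamma_1^\nu$ and $\gamma_2^\nu$ can each hold, but not
both. Impose $\bigvee_{|\nu|=i}\gamma_1^\nu$ for each $i$, and
$\gamma_2^\nu\vee\gamma_2^\mu$ for all incomparable $\nu$ and $\mu$.

In a solution, the nodes that satisfy $\gamma_1^\nu$ are pairwise comparable and
meet every level, so they form an infinite branch. Conversely, given a branch,
satisfy $\gamma_1^\nu$ on it and $\gamma_2^\nu$ elsewhere.
\end{proof}

\begin{lemma}\label{lem:feedback}
If there is feedback, consistency is $\Sigma^1_1$-hard. Otherwise, it is
$\Pi^0_n$-hard, where $n$ is the height of $\bot$.
\end{lemma}
\begin{proof}
Take a walk $v_0=\bot,v_1,\dots$ in the influence graph and a computable tree.
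Label the nodes of length $i$ with $v_i$. Give each node $\nu\neq\varepsilon$ an
object $o_\nu$ for its label: a fresh atom, or a ground goal on fresh unknowns. If
the label is a goal and the walk continues, let $(\Gamma_\nu,C_\nu,o_\nu)$ be a
fresh copy of a killing witness for the next edge, and impose $\Gamma_\nu$.

For each child $\mu$ of $\nu$, impose the clause $o_\mu$ if $\nu$ is the root, and
the clause $C_\nu\vee o_\mu$ if $o_\nu$ is a goal. Otherwise, add a rule with head
$o_\nu$ whose only remaining body literal corresponds to $o_\mu$.

Under a choice, call a node \emph{fine} if it is the root or its object is a true
wanted atom, a false unwanted atom, or a satisfied goal. A \emph{strategy} is a set
of nodes that contains the root, some child of each of its disjunctive nodes, and
all children of each of its conjunctive nodes.

Suppose that there is feedback, and let the walk run around the offending cycle
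forever. By stratification, this cycle contains a goal. In a solution, the fine
nodes form a strategy, since a satisfied goal $o_\nu$ falsifies $C_\nu$.
Conversely, given a strategy, satisfy $\Gamma_\nu\wedge o_\nu$ at its goal nodes
and $\Gamma_\nu\wedge C_\nu$ at all other goal nodes. By induction on the distance
to the next level of goals, all nodes of the strategy are fine. Hence all clauses
hold. Now stretch a given tree so that it branches at the disjunctive levels and
every conjunctive node has exactly one child. A strategy exists iff the given tree
has an infinite branch.

Without feedback, take a path with $n$ blocks that ends at the first vertex of its
last block. Consider a sentence $\forall x_1\exists x_2\cdots Qx_n\,\theta$ with
decidable $\theta$. For $j<n$, let the tree branch over the values of $x_j$ at the
first vertex of block $j$, and give all other inner nodes one child. Each leaf
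$\nu$ fixes $x_1,\dots,x_{n-1}$.

If the last vertex is disjunctive, add the fact $o_\nu$ once an $x_n$ satisfying
$\theta$ is found. If it is conjunctive, wait for an $x_n$ that violates $\theta$.
Then add the empty clause, the fact $o_\nu$, or pins that falsify $o_\nu$,
according to whether the vertex is $\bot$, a predicate, or a goal. Such pins exist
because goals are neither empty nor full.

We now require of the leaves in a strategy only that $Qx_n\,\theta$ holds at them.
The same argument as before, with unpinned goal leaves satisfied, shows that a
solution exists iff a strategy exists. This is the case iff the sentence is true.
\end{proof}

\subsection{The Exact Level in the Remaining Cases}

\begin{lemma}\label{lem:level}
If there is neither a conflict nor feedback, consistency is in $\Pi^0_n$, where
$n$ is the height of $\bot$.
\end{lemma}
\begin{proof}
Fix an instance. We define which ground goals are \emph{dead}, and we evaluate
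atoms \emph{optimistically} by declaring all other ground goals true. A clause is
\emph{active} if all of its atoms are optimistically false. Let $\Delta$ be the
set of residues of active clauses. For a goal $G$, let $\Delta_G$ be the set of
residues of those active clauses whose predicates are all successors of $G$. A
ground goal $G(\bar z)$ is dead if $\Delta_G\wedge G(\bar z)$ is unsatisfiable.
This recursion is well defined, because the successors of $G$ depend only on goals
of smaller height.

We claim that the instance is consistent iff $\Delta$ is satisfiable. Let $h$ be a
solution. We show by induction on the height of $G$ that $h$ falsifies the dead
instances of $G$. By the induction hypothesis and monotonicity, $h$ falsifies the
atoms of the clauses that contribute to $\Delta_G$. So $h$ satisfies $\Delta_G$,
which completes the step. Monotonicity then shows that $h$ satisfies $\Delta$.

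Conversely, let $h_0$ satisfy $\Delta$, and let $\gamma=G(\bar z)$ not be dead.
Suppose that $\Delta\wedge\gamma$ is unsatisfiable. By compactness, a finite part
of $\Delta$ suffices for this. Add its members one at a time, starting with those
in $\Delta_G$. This gives a finite $\Gamma\subseteq\Delta$ and a residue
$\rho\in\Delta\setminus\Delta_G$ such that $\Gamma\wedge\gamma$ is satisfiable and
$\Gamma\wedge\rho\wedge\gamma$ is not. An escape of $\rho$ that holds under $h_0$
therefore kills $G$. But then all predicates in an active clause with residue
$\rho$ are successors of $G$, so $\rho\in\Delta_G$, a contradiction.

Hence $\Delta$ is satisfiable together with each ground goal that is not dead. By
compactness and the absence of conflicts, one choice satisfies $\Delta$ and all of
these goals. It satisfies the active clauses through their residues, and the other
clauses by monotonicity. This proves the claim.

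It remains to count quantifiers. We show by induction on $m$ that, for vertices of
height at most $m$, the dead ground goals and the optimistically true atoms form
$\Sigma^0_m$ sets. All witnesses below are finite and use enumerable rules.
\begin{itemize}
\item A dead goal is witnessed by finitely many active clauses. Their atoms have
smaller height, so their falsity is $\Pi^0_{m-1}$.
\item A true unwanted atom has a derivation from dead goals of height at most $m$
and false wanted atoms of smaller height.
\item A true wanted atom has a derivation from goals that are not dead and false
unwanted atoms, all of smaller height.
\end{itemize}
Finally, unsatisfiability of $\Delta$ is witnessed by finitely many active clauses,
whose atoms have height below $n$. So inconsistency is in $\Sigma^0_n$.
\end{proof}

\begin{lemma}\label{lem:effective}
It is decidable whether there is a critical cycle or a conflict, and the influence
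graph is computable.
\end{lemma}

\begin{example}
The tiling program of~\cite{GCH} has the tiles as values. Apart from the pins, its
schemes are
\[
\bot\la\p{HI},\qquad \bot\la\p{VI},\qquad \p{Below}\la\{t_0\},\qquad
\p{Below}\la\p{Below},\qquad \bot\la\neg\p{Below},
\]
where $\p{HI}$ and $\p{VI}$ list the incompatible pairs. Assume that there are at
least two tiles. There is no critical cycle and no feedback, and $\bot$ has height
$3$. So for a fixed tile set, with arbitrary generated adjacency, consistency is
$\Sigma^1_1$-complete if there is a conflict and $\Pi^0_3$-complete otherwise. For
the tiles $t_0$ and $t_1$, forbidding only $(t_0,t_0)$ gives a conflict.
Forbidding only $(t_0,t_1)$ gives none, as the sets of $t_0$-cells that satisfy
given conditions are closed under union.

Every level occurs. Over a single value, the scheme $\bot\la{}$ has height $1$,
and the schemes $\bot\la\neg p_1$, $p_1\la\neg p_2$, \dots,
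$p_{n-2}\la\neg p_{n-1}$, $p_{n-1}\la{}$ give height $n$.
\end{example}

\section{Conclusion}

For two classes of programs with function symbols, nothing lies between the
arithmetical hierarchy and $\Sigma^1_1$-completeness. For tight guarded encodings
with equations, high undecidability occurs exactly when no fixed number of rounds
of reasoning about support is complete. With assumptions, the same line governs
forbidden atoms and finite valid groundings. For rule shapes, high undecidability
is caused by a critical cycle, by goals that exclude each other, or by feedback,
and we determine the exact level in all other cases.

\paragraph{Future Research Directions and Outlook.}
Our theorems leave out guarded encodings that combine positive recursion with
shared guards, as well as guarded encodings without equations. We do not know
whether boundedness is decidable, and we have not classified frugality for bounded
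encodings. The arithmetical cases are in general still undecidable, because
generators are Turing complete. It would be useful to find restricted generators
for which the sets $K_n$ can be computed. For bounded encodings with assumptions,
this would give an exact test for forbidden atoms.

\appendix

\section{Proofs for Section~\ref{sec:guarded}}

\subsection{Proof of Lemma~\ref{lem:sorts}}

\begin{proof}
We first define sets of types $L_n(x)$, starting with $L_0(x)=A$. An
\emph{$n$-pattern} for a fact $g(x_1,\dots,x_k)$ is a legal pattern
$g(a_1,\dots,a_k)$ with $a_l\in L_n(x_l)$ for all $l$. Let $L_{n+1}(x)$ consist of
the types $a$ such that:
\begin{enumerate}
\item for every fact of $D$ and every position $l$ at which it has $x$, the fact
has an $n$-pattern with $a$ at $l$; and
\item for every $p\in a$, there are such a fact, position, and $n$-pattern that
support $p$ at that position.
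\end{enumerate}
By induction, $s(x)\in L_n(x)$ for every answer set $s$. For fixed $n$, the
relation $a\in L_n(x)$ is arithmetical.

Next, we define families $\mathcal F_n$ of subsets of $A$ that do not depend on
$D$. Let $\mathcal F_0$ contain all subsets. Put $B$ into $\mathcal F_{n+1}$ if,
for all $a\in B$ and $p\in a$, there are an input predicate $g$, a position $l$,
and legal $g$-patterns $(\pi_b)_{b\in B}$ such that:
\begin{itemize}
\item $\pi_b$ has $b$ at position $l$ for each $b\in B$;
\item $\pi_a$ supports $p$ at $l$; and
\item at every position, the entries of the $\pi_b$ form a set in $\mathcal F_n$.
\end{itemize}
This step is monotone in $\mathcal F_n$. So the families decrease, and
$\mathcal F_N=\mathcal F_{N+1}$ for some $N$.

By induction, every subset $B$ of $L_n(x)$ is in $\mathcal F_n$. In the step, use
the second condition on $L_{n+1}(x)$ to choose a fact, a position, and $\pi_a$.
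Then use the first condition to choose the other $\pi_b$ for the same fact and
position.

We show that each $B\in\mathcal F_N$ is contained in a sort. Build a finite
instance whose elements are the functions $f\colon B\to A$ with image in
$\mathcal F_N$. It contains $g(f_1,\dots,f_k)$ whenever $g(f_1(b),\dots,f_k(b))$ is
legal for all $b\in B$. For each $b\in B$, evaluation at $b$ is a model, where all
unused elements get the empty type.

This model is supported. Let $p\in f(b)$. The image of $f$ lies in
$\mathcal F_{N+1}$, so we can take $g$, $l$, and the patterns for $f(b)$ and $p$.
Let $f_j(b')$ be the $j$-th entry of $\pi_{f(b')}$. Then each $f_j$ is an element,
$f_l=f$, and $g(f_1,\dots,f_k)$ is a fact that supports $p(f)$ under evaluation at
$b$.

The inclusion map $B\to A$ is an element that takes every type in $B$ in some
answer set. So it defines a sort that contains $B$. Fix one such sort for each
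$B\in\mathcal F_N$, and let $S_x$ be the one for $L_N(x)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:upper}}

\begin{proof}
The set $K_0$ is closed. If $K_n$ is closed, then $K_{n+1}$ is the intersection,
over all pairs $(x,p)$, of the closures of
$\{s\in K_n\mid s\text{ settles }(x,p)\}$, and so it is closed. An answer set lies
in $K_0$ by Lemma~\ref{lem:sorts}, and it is its own witness in every round.

Let $W_n$ be the set of finite partial valuations that extend to a member of
$K_n$. We say that a finite partial valuation $w$ \emph{passes round $0$} if it
respects the sorts and maps every fact within its domain to a legal pattern. It
\emph{passes round $n+1$} if, for every $(x,p)$, it has an extension in $W_n$ whose
values witness that $(x,p)$ is settled.

Passing is inherited by restrictions, and $s\in K_n$ iff all finite restrictions
of $s$ pass round $n$. By K\H{o}nig's lemma, $w\in W_n$ iff, for every $m$, some
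finite extension of $w$ is defined on $0,\dots,m$ and passes round $n$. By
induction, each $W_n$ is arithmetical, uniformly in the generator. Finally,
$K_n\neq\emptyset$ iff the empty map is in $W_n$. If $n$ witnesses boundedness,
this is equivalent to consistency.
\end{proof}

\section{Proofs for Section~\ref{sec:shapes}}

\subsection{Proof of Lemma~\ref{lem:reduce}}

\begin{proof}
By induction on derivations, atoms of unproductive predicates are false in all
answer sets. So the deleted rules never apply and the deleted literals are always
true. We can thus translate instances in both directions, by deleting rules and
literals or by restoring literals with arbitrary arguments.

In the reduced shape, a negative literal is made true by a fresh atom without
rules. A test is made true by pinning fresh unknowns to a tuple of its relation. A
positive literal is made true by a finite derivation tree that witnesses
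productivity, with fresh atoms and with its other literals treated as above.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:critical}}

\begin{proof}
Let $w$ be a walk in the dependency graph, and let $\alpha$ and $\alpha'$ be atoms
for its endpoints. We write $\alpha\Leftarrow_w\alpha'$ for a chain of rules along
$w$, with fresh inner atoms and all other literals dropped. In a supported model,
the body of its first rule is equivalent to $\alpha'$ if $w$ has an even number of
negative edges, and to $\neg\alpha'$ otherwise. We call $w$ even or odd
accordingly.

Take a critical cycle and a predicate $p$ on it. If the cycle is reachable from
$\bot$, we can choose $p$ so that an odd walk $w_0$ leads from $\bot$ to $p$:
continue past one negative edge of the cycle if necessary. Let $w_1$ go around the
cycle once from $p$, and let $w$ go around twice.

Given a tree, take a $p$-atom $\alpha_\nu$ for each node, and add
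$\alpha_\nu\Leftarrow_w\alpha_\mu$ for each child $\mu$ of $\nu$. If $w_0$ exists,
add $\bot\Leftarrow_{w_0}\alpha_\varepsilon$. Otherwise $w_1$ is odd, and we add
$\beta\Leftarrow_{w_1}\beta$ and $\beta\Leftarrow_w\alpha_\varepsilon$ for a fresh
$p$-atom $\beta$. In both cases, the effect on supported models is to force
$\alpha_\varepsilon$.

Every chain contains a negative edge, so Proposition~\ref{prop:fages} applies. An
answer set thus corresponds to a set of nodes that contains the root, and that
contains a node iff it contains one of its children. Such a set exists iff the tree
has an infinite branch.

Now suppose that there is no critical cycle. The part that is reachable from $\bot$
is stratified and contains all constraints. Each of its answer sets extends to the
remaining predicates by the standard argument for signed
programs~\cite{Kunen,Fages}, which we recall.

Process the strongly connected components bottom-up. A component without odd closed
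walks splits into two classes such that exactly its negative edges cross between
them. Let $F_1$ map a set of atoms of the second class to the least model of the
rules of the first class, with negative literals evaluated in that set. Define
$F_2$ symmetrically. Both maps are antitone, so $F_1\circ F_2$ has a fixpoint $I$.
Then $I\cup F_2(I)$ is an answer set of the component.

So the unreachable predicates can be deleted. To pass to the polarised shape, repeat
each ground rule for all retained copies of its head. Under every choice, all copies
of an atom then have the truth value of the original. For the converse, rename the
copies of each atom to distinct atoms of the original predicate.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:effective}}

\begin{proof}
Critical cycles can be found by graph search. A least fixpoint computation over the
top predicates gives all multisets of at most two escape relations or predicates
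that occur together in a clause. It remains to bound the witnesses for killing and
for conflicts.

A killing witness comes with two choices: $h_1$ satisfies $\Gamma\wedge C(\bar y)$,
and $h_2$ satisfies $\Gamma\wedge G(\bar z)$. So does a conflict with a minimal set
of goals: $h_1$ satisfies $\Gamma\wedge\gamma_1$, and $h_2$ satisfies
$\Gamma\wedge\gamma_2\wedge\dots\wedge\gamma_m$.

Shrink each condition in $\Gamma$ to at most two escapes, one true under $h_1$ and
one true under $h_2$. Then identify unknowns on which both $h_1$ and $h_2$ agree.
Both steps preserve the two satisfying choices and the required unsatisfiability.
The result has at most $|V|^2$ unknowns and at most two escapes per condition. There
are finitely many such candidates, and each can be checked.
\end{proof}

\end{document}
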